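\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Minimax Error Bounds for Max-Affine Regression\\ and Polytope Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies two problems in which the target is convex and made of $k$ pieces: regression of a maximum of $k$ affine functions on $\R^d$, and estimation of a polytope with $k$ facets or $k$ vertices from $n$ uniform points. In both, the known upper and lower bounds differ by a factor $\log n$. We show that neither gives the minimax rate, which involves an iterated logarithm. For max-affine regression with Gaussian inputs or uniform inputs on a cube, least squares has error $O(kd\log(kd\log n)/n)$, with no condition on the size, separation or probability of the pieces. A lower bound matches this up to an absolute constant for all $d\geq4$ and $k\geq2$ once $\log n$ exceeds a multiple of $d^3+d\log k$, and in every dimension when $k$ is fixed. For polytopes with $k\geq d+2$ facets or vertices in a fixed dimension $d\geq2$, the minimax risk is of order $k\log\log n/n$ as $n$ grows. The upper bounds rest on a small family of sets that locate each affine piece, combined with a decomposition of local covering numbers.
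\end{abstract}

\section{Introduction}

We consider learning problems whose target is a convex object assembled from a given number $k$ of simple pieces, in two related settings. In max-affine regression, the target is the pointwise maximum of $k$ affine functions on $\R^d$ and is observed with noise at $n$ random inputs. In polytope estimation, the target is a polytope with $k$ facets or $k$ vertices, and one observes $n$ points drawn uniformly from it.

Max-affine models are a standard tool for convex regression \cite{Magnani09,Hannah13}. Their estimation error was bounded by a multiple of $kd\log n/n$ in \cite{Balazs15} for bounded Lipschitz classes. Related bounds, and the adaptation of convex least squares to piecewise affine targets, are studied in \cite{Han16,Kur24}, where at least one factor $\log n$ also appears. For Gaussian inputs, \cite{Ghosh22} recovers the parameters at the rate $kd/n$ up to logarithms, provided that the pieces are well separated and each is active with a sizeable probability. For polytopes with $k$ vertices, Brunel \cite{Brunel16} bounded the risk of the minimum-volume estimator by a multiple of $k\log n/n$ and showed that the dependence on $n$ is optimal up to the logarithm; see also the survey \cite{Brunel18}. To our knowledge, whether the factor $\log n$ is needed has remained open in both settings for every $d\geq2$. The closest sharp results concern fixed designs on the line, where the rate $k\log\log(16n/k)/n$ was found for monotone step functions \cite{Gao20} and convex piecewise linear functions \cite{Shen22}.

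Our aim is to determine these rates, with attention to the dependence on $k$ and $d$. For max-affine regression with noise level $\sigma$ and Gaussian inputs or uniform inputs on a cube, we obtain the minimax rate
$$
\sigma^2\,\frac{kd\,(\log k+\log\log n)}{n}
$$
up to absolute constants, in the range given in Theorem~\ref{thm:minimax}. It is attained by unconstrained least squares. For polytopes, we show that Brunel's estimator is rate optimal and that its rate in $n$ is $\log\log n/n$.

The usual factor $\log n$ comes from counting the $n^{O(d)}$ subsets of the sample on which an affine function can exceed the target. We show that each such subset lies in a slightly larger one, taken from a family of only $(kd\log n)^{O(d)}$ sets. This is in the spirit of cap coverings \cite{Barany88} and of containers for halfspaces \cite{Braverman21}. We then decompose the covering numbers into a choice of index sets and a product over the pieces, as done for piecewise and pointwise maximum classes in \cite{Lauer20}. Here the index sets serve to build an envelope of small norm. That small local envelopes reduce logarithmic factors is known from \cite{Gine06,Hanneke16}. Letting the envelope vary with the model is what keeps our bound linear in $d$.

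\paragraph*{Paper organization}
Section~\ref{sec:framework} defines the two problems. Section~\ref{sec:bounds} treats regression in Sect.~\ref{sec:reg} and polytopes in Sect.~\ref{sec:poly}, and Section~\ref{sec:conclusion} lists open issues. Appendix~\ref{app:tools} states the results that we borrow, while App.~\ref{app:packing}--\ref{app:polylower} prove the lower bounds.

\paragraph*{Notation}
We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The Euclidean norm is $\|\cdot\|$ and the $L_p(\mu)$-norm is $\|\cdot\|_p$. The number of sample points in a set $A$ is $\#A$. Polytopes are bounded and have nonempty interior. The letters $c,C$ denote positive absolute constants that may change between occurrences. We assume $n\geq3$, and estimators are measurable.

\section{Theoretical framework}
\label{sec:framework}

\subsection{Max-affine regression}

We observe $Y_i=f_0(X_i)+\sigma\xi_i$ for $i\in[n]$. All the $X_i$ and $\xi_i$ are independent, the $X_i$ have distribution $\mu$ on $\R^d$, and the $\xi_i$ are sub-Gaussian in the sense that $\E e^{t\xi_i}\leq e^{t^2/2}$ for all $t\in\R$.

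\begin{definition}[Max-affine class]
The class $\F_k$ consists of the functions $\max_{j\in[k]}a_j$, where $a_1,\dots,a_k$ are arbitrary affine functions on $\R^d$. A least squares estimator $\hat f$ is any minimizer of $\sum_i(Y_i-g(X_i))^2$ over $g\in\F_k$.
\end{definition}

A minimizer exists because the restriction of $\F_k$ to the sample is a finite union of polyhedral cones. Since slopes are unrestricted, a piece can be arbitrarily large on a region that contains no data. We therefore clip the error outside the sample.

\begin{definition}[Clipping and error]
For $M\in(0,\infty]$, let $\cl_M(t)=\max\{-M,\min\{t,M\}\}$ and
$$
\Err_M(g,f)=\|\cl_M(g-f)\|_2^2 .
$$
\end{definition}

The function $\Err_M^{1/2}$ is a pseudo-metric, and $\Err_\infty$ is the usual excess squared risk. If $|f|\leq M$ on the support of $\mu$, then
\begin{equation}\label{eq:bounded}
\Err_\infty(\cl_M(g),f)\leq\Err_{2M}(g,f).
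\end{equation}

\begin{definition}[Regular design]
The distribution $\mu$ is $(N,n)$-regular if there is a polytope $\Omega$ with at most $N$ facets such that $\mu(\Omega)\geq1-n^{-2}$ and $\mu$ has on $\Omega$ a density $p$ satisfying
\begin{equation}\label{eq:regular}
\forall x,z\in\Omega,\quad p\left(\left(1-\tfrac1N\right)x+\tfrac1Nz\right)\geq\frac{p(x)}{N}.
\end{equation}
\end{definition}

This notion is affine invariant and forces $N\geq d+1$. Our bounds depend on $N$ only through $\log N$. A density on a polytope with $m$ facets is regular with $N=\max\{m,\sup p/\inf p\}$. The standard Gaussian is regular with
$$
\Omega=[-R,R]^d,\quad R^2=2\log(2dn^2),\quad N=dR^2 .
$$
Indeed, $\mu(\R^d\setminus\Omega)\leq2de^{-R^2/2}=n^{-2}$, and the point on the left of \eqref{eq:regular} has squared norm at most $\|x\|^2+1$.

\subsection{Polytope estimation}

Let $d\geq2$ and $n,k\geq d+1$. Denote by $\mathcal P_k^F$ and $\mathcal P_k^V$ the classes of polytopes in $\R^d$ with at most $k$ facets and at most $k$ vertices, respectively. We observe $n$ independent points drawn uniformly from an unknown member $P$ of one of these classes.

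\begin{definition}[Polytope risk]
The risk of a set estimator $\tilde P$ is $\E\vol(\tilde P\triangle P)/\vol(P)$. The minimax risks over the two classes are $R_n^F$ and $R_n^V$. The minimum-volume estimator $\hat P$ is a member of the class that has least volume among those containing the sample.
\end{definition}

\section{Error bounds}
\label{sec:bounds}

Both upper bounds come from a description of the subsets of the sample on which an affine function exceeds a fixed max-affine function. We develop it for regression and then reuse it for polytopes.

\subsection{Error bounds for max-affine regression}
\label{sec:reg}

Fix an $(N,n)$-regular distribution $\mu$ and a function $f=\max_{j\in[k]}a_j\in\F_k$, and set
$$
B=kN\log n,\qquad \tau=\frac1{2N}.
$$
Note that $B\geq\max\{2,d\}$. In Lemmas~\ref{lem:doubling}--\ref{lem:covering} we assume $\mu(\Omega)=1$. This assumption is removed in Proposition~\ref{prop:offset}.

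\subsubsection{Containers}

We start with the effect of regularity on the level sets of concave functions.

\begin{lemma}\label{lem:doubling}
Let $D\subseteq\Omega$ be compact and convex, and let $\varphi$ be continuous and concave on $D$, with maximum $h>0$. Then
$$
\mu(D\cap\{\varphi\geq-\tau h\})\leq3N\mu(D\cap\{\varphi\geq\tau h\}).
$$
\end{lemma}
\begin{proof}
Let $z$ maximize $\varphi$. By concavity, the map $x\mapsto(1-1/N)x+z/N$ sends the first set into the second, because $-\tau h+h/N=\tau h$. Its Jacobian is $(1-1/N)^d\geq1/e$, and by \eqref{eq:regular} it divides the density by at most $N$.
\end{proof}

Write $\Omega=\{\ell_1\geq0,\dots,\ell_m\geq0\}$ with affine $\ell_t$ and $m\leq N$. The convex cells $D_j=\{x\in\Omega:a_j(x)=f(x)\}$ cover $\Omega$; we ignore the empty ones. Every function $\psi$ in
$$
\Psi=\{f-a_1,\dots,f-a_k,\ \ell_1,\dots,\ell_m\}
$$
is nonnegative on $\Omega$ and affine on each cell. Put $m_{\psi,j}=\max_{D_j}\psi$. Let $\mathcal A$ consist of the sets $\{b\geq f\}$ with $b$ affine, and of the sets $D_j\cap\{|g-f|\geq t\}$ with $g\in\F_k$ and $t\geq0$.

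\begin{lemma}\label{lem:typical}
There are deterministic $K\in[1,B^C]$ and $\theta\in(0,1)$, with $\log(1/\theta)\leq B^C$, such that the following hold with probability at least $1-3/n$.
\begin{enumerate}
\item[(i)] If $A,A'\in\mathcal A$ and $\mu(A)\leq3N\mu(A')$, then $\#A\leq K(\#A'+1)$.
\item[(ii)] If $X_i\in D_j$ and $\psi\in\Psi$, then $\psi(X_i)\geq\theta m_{\psi,j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $g=\max_lb_l$, the set $\{|g-f|\geq t\}$ is the union of $\bigcup_l\{b_l-t\geq f\}$ and $\bigcap_l\{b_l+t\leq f\}$. By Lemma~\ref{lem:vc}, $\mathcal A$ thus has at most $(k+1)(2n+1)^{2k(d+1)}$ traces on $2n$ points. By Lemma~\ref{lem:relative}, with probability at least $1-2/n$, every $A\in\mathcal A$ satisfies
$$
\#A\leq2n\mu(A)+s,\qquad n\mu(A)\leq2\#A+s,
$$
where $1\leq s\leq Ckd\log n$. This gives (i) with $K=12Ns$.

For $x\in\Omega$, integrating \eqref{eq:regular} over $z$ gives $p(x)\leq N^{d+1}/\vol(\Omega)$. If $z$ maximizes $\psi$ on $D_j$, then $\psi\geq\theta m_{\psi,j}$ on the subset $(1-\theta)D_j+\theta z$ of $D_j$. The rest of $D_j$ has volume at most $d\theta\vol(\Omega)$, hence probability at most $d\theta N^{d+1}$. With $1/\theta=n^2k(k+N)dN^{d+1}$, a union bound shows that (ii) fails with probability at most $1/n$.
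\end{proof}

We call a sample in $\Omega$ \emph{typical} if it satisfies (i) and (ii). This property does not depend on the order of the points. The next lemma is the source of the iterated logarithm.

\begin{lemma}[Containers]\label{lem:containers}
For a typical sample, there is a family $\mathcal C$ of at most $B^{Cd}$ subsets of $[n]$ with the following property. For every affine $b$ with $h=\max_\Omega(b-f)>0$, some $I\in\mathcal C$ contains $\{i:b(X_i)>f(X_i)\}$ and satisfies
$$
|I|\leq K\left(\#\{b-f\geq\tau h\}+1\right).
$$
\end{lemma}
\begin{proof}
The number $h$ is the maximum of $b(x)-y$ subject to $y\geq a_j(x)$ for all $j$ and $\ell_t(x)\geq0$ for all $t$. This linear program has $d+1$ variables. A basic optimal solution of its dual gives $\lambda_j,\nu_t\geq0$, at most $d+1$ of them nonzero, such that for all $(x,y)$,
$$
h-b(x)+y=\sum_j\lambda_j(y-a_j(x))+\sum_t\nu_t\ell_t(x).
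$$
Substituting $y=f(x)$ and dividing by $h$ yields
\begin{equation}\label{eq:dual}
1-\frac{b-f}{h}=\sum_{\psi\in S}w_\psi\psi,
\end{equation}
with $S\subseteq\Psi$, $|S|\leq d+1$ and $w_\psi\geq0$. All terms on the right are nonnegative on $\Omega$, so it suffices to know the weights up to a small relative error.

Let $\eta=\tau/(2d+2)$, and let $J$ be the least integer such that $\eta\theta(1+\tau/2)^J\geq1$. Then $J\leq B^C$. Let the grid $G_\psi$ consist of $0$ and of the numbers
$$
\eta(1+\tau/2)^t/m_{\psi,j},\qquad t=0,\dots,J,
$$
for all $j$ with $m_{\psi,j}>0$. Let $w'_\psi$ be the largest element of $G_\psi$ not exceeding $w_\psi$, and define
$$
I=\Big\{i:\sum_{\psi\in S}w'_\psi\psi(X_i)<1\Big\}.
$$
This set is determined by at most $d+1$ pairs $(\psi,w'_\psi)$, each taking at most $B^C$ values. Hence at most $B^{Cd}$ sets arise. By \eqref{eq:dual}, $I$ contains every $i$ with $b(X_i)>f(X_i)$.

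Now take $i\in I$, a cell $D_j$ containing $X_i$, and $\psi\in S$. We claim that
\begin{equation}\label{eq:round}
w_\psi\psi(X_i)\leq(1+\tau/2)\,w'_\psi\psi(X_i)+\eta .
\end{equation}
This is clear if $w_\psi m_{\psi,j}\leq\eta$. The case $w_\psi m_{\psi,j}\geq\eta(1+\tau/2)^J$ cannot occur, since (ii) would then give $w'_\psi\psi(X_i)\geq1$. In the remaining case, $w_\psi$ lies within the part of the grid indexed by $j$, so $w_\psi\leq(1+\tau/2)w'_\psi$. This proves \eqref{eq:round}.

Summing \eqref{eq:round} over $S$ bounds the right side of \eqref{eq:dual} at $X_i$ by $1+\tau$. Thus $|I|\leq\#\{b-f\geq-\tau h\}$. We conclude by (i) and Lemma~\ref{lem:doubling}, applied to the concave function $b-f$ on $\Omega$.
\end{proof}

\subsubsection{Decomposition of the local covering numbers}

For $M\in(0,\infty]$, define
$$
U_M=\left\{\big(\cl_M(g(X_i)-f(X_i))\big)_{i\in[n]}:g\in\F_k\right\}\subseteq\R^n .
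$$

\begin{lemma}\label{lem:covering}
For a typical sample and all $M\in(0,\infty]$, $\rho>0$ and $\epsilon\in(0,1]$, the set $\{u\in U_M:\|u\|\leq\rho\}$ is covered by $(B/\epsilon)^{Ckd}$ Euclidean balls of radius $\epsilon\rho$.
\end{lemma}
\begin{proof}
Clipping at $\rho$ leaves the vectors of this set unchanged, so we may assume $M\leq\rho$. Let $u$ be such a vector, generated by $g=\max_{l\in[k]}b_l$. For every $t>0$ we have $\min\{t,M\}^2\,\#\{|g-f|\geq t\}\leq\rho^2$. Put $R=\sqrt{2K}\rho/\tau$. Then, for $h>0$ and $I\subseteq[n]$,
\begin{multline}\label{eq:markov}
|I|\leq K\left(\#\{|g-f|\geq\tau h\}+1\right)\\
\Longrightarrow\ \min\{h,M\}^2|I|\leq K(\rho^2/\tau^2+\rho^2)\leq R^2 .
\end{multline}
For nonempty $I$, let $e^I\in\R^n$ equal $R/\sqrt{|I|}$ on $I$ and $0$ elsewhere, and let $e^\emptyset=0$. Thus $\|e^I\|\leq R$.

\emph{Lower envelope.} Let $H_j=\{i:X_i\in D_j\}$. On $D_j$, the function $f-g=a_j-g$ is concave. If its maximum $h$ there is positive, then splitting $D_j$ at the level $-\tau h$ and using Lemma~\ref{lem:doubling} gives
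$$
\mu(D_j)\leq3N\mu(D_j\cap\{|g-f|\geq\tau h\}).
$$
Both sets belong to $\mathcal A$, so (i) and \eqref{eq:markov} give $-u_i\leq\min\{h,M\}\leq e_i^{H_j}$ for $i\in H_j$. If $h\leq0$, the inequality $-u_i\leq e_i^{H_j}$ is trivial for these $i$.

\emph{Upper envelope.} Let $h_l=\max_\Omega(b_l-f)$. If $h_l>0$, let $I_l\in\mathcal C$ be the container of $b_l$; otherwise let $I_l=\emptyset$. Since $g\geq b_l$, Lemma~\ref{lem:containers} and \eqref{eq:markov} give $\cl_M(b_l(X_i)-f(X_i))\leq e_i^{I_l}$ for all $i\in[n]$. Clipping commutes with maxima, so $u_i\leq\max_le_i^{I_l}$.

Together, these bounds show that $|u_i|\leq e_i$, where
$$
e_i=\min\Big\{M,\ \max\big\{\max_je_i^{H_j},\ \max_le_i^{I_l}\big\}\Big\}>0 .
$$
We have $\|e\|^2\leq2kR^2$. The vector $e$ depends on $g$ only through $I_1,\dots,I_k$, so it takes at most $B^{Ckd}$ values.

\emph{Covering the pieces.} Fix $e$. Since $|u_i|\leq e_i\leq M$, the vector $u$ is the coordinatewise maximum of $k$ members of
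$$
V_e=\left\{\big(\cl_{e_i}(b(X_i)-f(X_i))\big)_{i\in[n]}:b\text{ affine}\right\}.
$$
Dividing the $i$th coordinate by $e_i$ turns $V_e$ into a $[-1,1]$-valued class. Its pseudo-dimension is at most $d+1$, because it is obtained from the affine functions by a nondecreasing map in each coordinate. Apply Lemma~\ref{lem:haussler} with the probabilities $e_i^2/\|e\|^2$. It covers $V_e$ by $(2/\delta)^{Cd}$ balls of radius $\delta\|e\|$. Since
$$
\big\|\max_lv_l-\max_lv_l'\big\|^2\leq\sum_{l=1}^k\|v_l-v_l'\|^2,
$$
the maxima of $k$ centers cover the vectors $u$ associated with $e$ at radius $\sqrt k\,\delta\|e\|\leq2k\delta R$. Taking $\delta=\epsilon\rho/(2kR)\geq\epsilon B^{-C}$ and summing over $e$ completes the proof.
\end{proof}

\subsubsection{Risk of least squares}

We convert Lemma~\ref{lem:covering} into a bound on an offset complexity, in the sense of \cite{Liang15}.

\begin{proposition}\label{prop:offset}
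Let $\mu$ be $(N,n)$-regular, and let $\xi\in\R^n$ have independent sub-Gaussian coordinates, independent of the inputs. For all $a>0$ and $M\in(0,\infty]$,
$$
\E\sup_{u\in U_M}\left(a\inner{\xi}{u}-\|u\|^2\right)\leq Ca^2kd\log B .
$$
\end{proposition}
\begin{proof}
With probability at least $1-1/n$, all inputs lie in $\Omega$. Given this event, they are independent with law $\mu(\cdot\,|\,\Omega)$, to which the previous lemmas apply. The conclusion of Lemma~\ref{lem:covering} therefore holds outside an event of probability at most $4/n$ that depends only on the inputs. The supremum never exceeds $a^2\|\xi\|^2/4$, so this event contributes at most $a^2$.

Now fix a typical sample. Put $D=kd\log B$ and $\rho_j=2^ja\sqrt D$, and let $Z_j$ be the supremum of $\inner{\xi}{u}$ over $u\in U_M$ with $\|u\|\leq\rho_j$. Since $0\in U_M$, Lemmas~\ref{lem:covering} and~\ref{lem:dudley} give $\E_\xi Z_j^4\leq C\rho_j^4D^2$. The supremum in the statement is at most $aZ_0+\sum_{j\geq1}(aZ_j-\rho_j^2/4)_+$. Using $(x-y)_+\leq x^4/y^3$ for $x\geq0$ and $y>0$, its expectation is at most
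$$
Ca^2D+C\sum_{j\geq1}\frac{a^4D^2}{\rho_j^2}\leq Ca^2D .
$$
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\mu$ be $(N,n)$-regular and put $\Delta_n=kd\log(kN\log n)/n$. For any regression function $f_0$, every least squares estimator over $\F_k$ satisfies
$$
\E\frac1n\sum_{i=1}^n(\hat f-f_0)^2(X_i)\leq3\inf_{f\in\F_k}\|f-f_0\|_2^2+C\sigma^2\Delta_n .
$$
If $f_0\in\F_k$, then for every $M\in(0,\infty)$,
$$
\E\,\Err_M(\hat f,f_0)\leq C(\sigma^2+M^2)\Delta_n .
$$
\end{theorem}
\begin{proof}
Fix $f\in\F_k$, identify functions with their vectors of sample values, and let $u=\hat f-f\in U_\infty$. The definition of $\hat f$ gives $\|\hat f-f_0\|^2\leq\|f-f_0\|^2+2\sigma\inner{\xi}{u}$. Combining this with $\|u\|^2\leq2\|\hat f-f_0\|^2+2\|f-f_0\|^2$ yields
$$
\|\hat f-f_0\|^2\leq3\|f-f_0\|^2+\tfrac12\left(8\sigma\inner{\xi}{u}-\|u\|^2\right).
$$
Proposition~\ref{prop:offset} then proves the first claim.

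For the second, take $f=f_0$. Let $v_g=\cl_M(g-f)^2$ and let $\mu_n$ be the empirical measure. Write
$$
(\mu-2\mu_n)v_g=\tfrac32(\mu-\mu_n)v_g-\tfrac12(\mu+\mu_n)v_g .
$$
Symmetrization with a ghost sample and Rademacher signs $\varepsilon_i$, followed by Lemma~\ref{lem:contraction}, gives
\begin{align*}
n\,\E\sup_{g\in\F_k}(\mu-2\mu_n)v_g&\leq\E\sup_{u\in U_M}\sum_{i=1}^n(3\varepsilon_iu_i^2-u_i^2)\\
&\leq\E\sup_{u\in U_M}\left(6M\inner{\varepsilon}{u}-\|u\|^2\right).
\end{align*}
This is at most $CM^2n\Delta_n$ by Proposition~\ref{prop:offset}. Finally, $\E\mu_nv_{\hat f}\leq C\sigma^2\Delta_n$ by the first claim.
\end{proof}

\subsubsection{Minimax rates}

For the two standard designs, Theorem~\ref{thm:upper} is sharp in $n$, $k$ and $d$ simultaneously.

\begin{theorem}\label{thm:minimax}
There is an absolute constant $C_0$ with the following property. Let $\mu$ be a nondegenerate Gaussian or the uniform distribution on a cube, and let the $\xi_i$ be standard normal. Suppose that $k\geq2$, that $\log n\geq C_0(d^3+d\log k)$, and that $d\geq4$ or $k\leq(\log n)^{1/16}$. Then
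$$
c\leq\frac{n}{\sigma^2kd\log(k\log n)}\ \inf_{\tilde f}\sup_{f_0\in\F_k}\E\,\Err_\sigma(\tilde f,f_0)\leq C,
$$
where the infimum is over all estimators. For the cube, the same holds for the unclipped error $\Err_\infty$ when the supremum is restricted to targets bounded by $\sigma$ on the cube.
\end{theorem}

The upper bounds follow from Theorem~\ref{thm:upper} and \eqref{eq:bounded}, since $N\leq C\log^2n$ for these designs when $d\leq\log n$. The lower bounds are proved in App.~\ref{app:reglower}. That appendix also shows that an assumption on the design is needed: for uniform inputs on a Euclidean ball of dimension $d\geq2$, the factor $\log n$ cannot be reduced.

\subsection{Error bounds for polytope estimation}
\label{sec:poly}

The part of $P$ missed by $\hat P$ is a union of caps that contain no data. We count such caps with Lemma~\ref{lem:containers}.

\begin{theorem}\label{thm:polyupper}
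The risk of the minimum-volume estimator is at most
$$
C\frac{kd\log(k\log n)}{n}\quad\text{and}\quad C\frac{kd^2(d\log k+\log\log n)}{n}
$$
over $\mathcal P_k^F$ and $\mathcal P_k^V$, respectively.
\end{theorem}
\begin{proof}
Draw $n$ ghost points from $P$, and let $Z$ be the set of those outside $\hat P$. Since $\vol(\hat P)\leq\vol(P)$, we have $\vol(\hat P\triangle P)\leq2\vol(P\setminus\hat P)$. The risk is thus at most $2\E|Z|/n$.

The uniform distribution on $P$ is regular with $\Omega=P$, and with $N=k$ for facets or $N=k^d$ for vertices. We apply Lemmas~\ref{lem:typical} and~\ref{lem:containers} to all $2n$ points and the one-piece function $f=0$, so that here $B=N\log(2n)$.

Let $s=(d+1)\log_2(2n+1)+\log_2n$. Call a subset of the $2n$ points \emph{shallow} if it has at most $s$ elements and is the trace of $\{b>0\}$ for an affine $b$. For a typical sample, each nonempty shallow set lies in a container of size at most $K(s+1)\leq B^C$. Applying Lemma~\ref{lem:vc} within each such container shows that there are at most $B^{Cd}$ shallow sets. Their union $W$ therefore has at most $B^{Cd}$ points.

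Condition on the unordered set of $2n$ points. A given subset of size $t$ consists only of ghost points with probability at most $2^{-t}$. By Lemma~\ref{lem:vc} and the choice of $s$, with probability at least $1-1/n$, every trace of an open halfspace that consists only of ghost points is shallow. On this event, and for a typical sample, $Z$ belongs to a family $\mathcal Z$ that depends only on the unordered points:
\begin{itemize}
\item For facets, $Z$ is a union of at most $k$ shallow sets, so $\log|\mathcal Z|\leq Ckd\log B$.
\item For vertices, each point of $Z$ lies in an open halfspace that misses $\hat P$, hence in a shallow set. Thus $Z=W\setminus\hat P$, and Lemma~\ref{lem:kupavskii} gives $\log|\mathcal Z|\leq Ckd^2\log B$.
\end{itemize}
The conditional probability that some member of $\mathcal Z$ of size at least $t$ consists only of ghost points is at most $\min\{1,|\mathcal Z|2^{-t}\}$. The sum of these terms over $t\geq1$ is at most $\log_2|\mathcal Z|+2$. The excluded events have probability at most $3/n$ and $|Z|\leq n$, so they add at most $3$ to $\E|Z|$.
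\end{proof}

\begin{theorem}\label{thm:polyminimax}
Let $d\geq2$ and $k\geq d+2$. For all $n$ larger than some $n_0(d,k)$,
\begin{align*}
c\,d(k-d-1)&\leq\frac{nR_n^F}{\log\log n}\leq Cdk,\\
c\,(k-d-1)&\leq\frac{nR_n^V}{\log\log n}\leq Cd^2k .
\end{align*}
\end{theorem}

The upper bounds follow from Theorem~\ref{thm:polyupper}, and the lower bounds are proved in App.~\ref{app:polylower}. In a fixed dimension, both risks are of order $k\log\log n/n$, which closes the gap in \cite{Brunel16}. For facets and $k\geq2d$, the order is $kd\log\log n/n$ with absolute constants.

\section{Conclusions}
\label{sec:conclusion}

For max-affine regression with Gaussian inputs or uniform inputs on a cube, and for polytope estimation, not knowing where the pieces lie costs a factor $\log\log n$. The classical estimators, least squares and minimum volume, attain the optimal rates. Three questions remain.

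{\em Other regimes.} Theorem~\ref{thm:minimax} does not decide whether the term $\log k$ is needed when $d\leq3$. Nor does it cover $\log n<C_0(d^3+d\log k)$, where only the upper bound is proved.

{\em Vertices.} The bounds on $R_n^V$ agree in $n$ and $k$, but differ by a factor of order $d^2$ when $k\geq2d$.

{\em Computation.} Both estimators solve nonconvex problems. We do not know whether the same rates can be reached in polynomial time.

\appendices

\section{Technical results from the literature}
\label{app:tools}

\begin{lemma}[Dudley and Sauer; see \cite{Anthony99}]\label{lem:vc}
Fix $f:\R^d\to\R$. As $b$ ranges over the affine functions, each of the families $\{b\geq f\}$, $\{b\leq f\}$ and $\{b>f\}$ has at most $(t+1)^{d+1}$ traces on $t$ points.
\end{lemma}

\begin{lemma}[After Theorem 5.1 in \cite{Boucheron05}]\label{lem:relative}
Suppose that a family $\mathcal A$ has at most $S$ traces on any $2n$ points, and let $s=4\log(4nS)$. With probability at least $1-2/n$, every $A\in\mathcal A$ satisfies $\#A\leq2n\mu(A)+s$ and $n\mu(A)\leq2\#A+s$.
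\end{lemma}

\begin{lemma}[After \cite{Haussler95}]\label{lem:haussler}
For any probability measure and $\delta\in(0,1]$, a $[-1,1]$-valued class of pseudo-dimension at most $v\geq1$ is covered by $(2/\delta)^{Cv}$ balls of radius $\delta$ in $L_2$.
\end{lemma}

\begin{lemma}[Chaining, after Theorem 8.1.6 in \cite{Vershynin18}]\label{lem:dudley}
Let $U\subseteq\R^n$ contain $0$ and lie in the centered ball of radius $\rho$, and let $\mathcal N(x)$ be its covering number at radius $x$. If $\xi$ has independent sub-Gaussian coordinates, then $Z=\sup_{u\in U}\inner{\xi}{u}$ satisfies
$$
(\E Z^4)^{1/4}\leq C\rho+C\int_0^\rho\sqrt{\log\mathcal N(x)}\,dx .
$$
\end{lemma}

\begin{lemma}[Contraction, after \cite{Meir03}]\label{lem:contraction}
Let $U\subseteq[-M,M]^n$, let $\phi$ be $a$-Lipschitz on $[-M,M]$, and let $G:U\to\R$ be bounded. For independent Rademacher signs $\varepsilon_i$,
$$
\E\sup_{u\in U}\Big(G(u)+\sum_i\varepsilon_i\phi(u_i)\Big)\leq\E\sup_{u\in U}\big(G(u)+a\inner{\varepsilon}{u}\big).
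$$
\end{lemma}

\begin{lemma}[From the proof of Theorem 2 in \cite{Kupavskii20}]\label{lem:kupavskii}
For $t\geq k$, the class $\mathcal P_k^V$ has at most $(100tk^d)^{kd}$ traces on any set of at most $t$ points.
\end{lemma}

\begin{lemma}[Fano; see \cite{Tsybakov09}]\label{lem:fano}
Consider a finite set $\mathcal S$ of parameters, with $\log|\mathcal S|\geq3$ and pairwise distances at least $\delta$ in a pseudo-metric. Suppose that the corresponding laws of the data all have Kullback--Leibler divergence at most $\frac14\log|\mathcal S|$ from one fixed law. Then every estimator is, under some parameter in $\mathcal S$, at distance at least $\delta/2$ from it with probability at least $1/2$.
\end{lemma}

\section{A packing lemma}
\label{app:packing}

\begin{lemma}\label{lem:packing}
Let $q\geq1$ and $Q$ be integers with $\Lambda=\log(Q/q)\geq12$. Let $u_1,\dots,u_Q\geq0$ satisfy $\|u_\alpha\|_2=r$ and $\int u_\alpha u_\beta\,d\mu\leq r^2/(64q)$ for $\alpha\neq\beta$. Then there is a family $\mathcal S$ of $q$-subsets of $[Q]$, with $\log|\mathcal S|\geq q\Lambda/4$, such that the functions $u_S=\max_{\alpha\in S}u_\alpha$ satisfy
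$$
\|u_S\|_2^2\leq qr^2,\qquad\|u_S-u_T\|_2^2\geq qr^2/2
$$
for all distinct $S,T\in\mathcal S$.
\end{lemma}
\begin{proof}
Form $q$ disjoint groups of $Q'=\lfloor Q/q\rfloor$ indices, and consider the sets with one index in each group. At most $2^q(Q')^{q/2}$ of them differ from a given one in fewer than $q/2$ groups. A greedy choice thus gives at least $(Q'/4)^{q/2}\geq e^{q\Lambda/4}$ sets with $|S\triangle T|\geq q$.

The first inequality follows from $u_S^2\leq\sum_{\alpha\in S}u_\alpha^2$. For the second, let $z_S=\sum_{\alpha\in S}u_\alpha$. Expanding the square gives $\|z_S-z_T\|_2^2\geq\frac{31}{32}qr^2$. Moreover,
$$
(z_S-u_S)^2\leq z_S^2-z_Su_S\leq z_S^2-\sum_{\alpha\in S}u_\alpha^2,
$$
so $\|z_S-u_S\|_2^2\leq qr^2/64$. The triangle inequality concludes the proof, since $(\sqrt{31/32}-1/4)^2>1/2$.
\end{proof}

\section{Proof of the lower bound in Theorem~\ref{thm:minimax}}
\label{app:reglower}

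Let $q=\lfloor k/2\rfloor$. We first reduce the problem to finding many nearly orthogonal ways of adding one piece.

\begin{lemma}\label{lem:reduction}
Let $f\in\F_{k-q}$, let $b_1,\dots,b_Q$ be affine, and suppose $\Lambda=\log(Q/q)\geq12$. Assume that the functions $u_\alpha=(b_\alpha-f)_+$ have a common nonzero $L_2(\mu)$-norm and that, for $\alpha\neq\beta$,
\begin{equation}\label{eq:conditions}
\frac{\int u_\alpha u_\beta\,d\mu}{\|u_\alpha\|_2\|u_\beta\|_2}\leq\frac1{64q},\qquad\frac{\|u_\alpha\|_4^4}{\|u_\alpha\|_2^4}\leq\frac n\Lambda .
\end{equation}
Then, for Gaussian noise, the minimax value of $\E\,\Err_\sigma$ over $\F_k$ is at least $\sigma^2q\Lambda/(256n)$.
\end{lemma}
\begin{proof}
Multiply $f$ and all the $b_\alpha$ by one positive constant so that the common norm $r$ satisfies $r^2=\sigma^2\Lambda/(8n)$. Take $\mathcal S$ from Lemma~\ref{lem:packing}. Each $g_S=f+u_S=\max\{f,\max_{\alpha\in S}b_\alpha\}$ belongs to $\F_k$. The divergence of the law of the data under $g_S$ from that under $f$ is $n\|u_S\|_2^2/(2\sigma^2)\leq q\Lambda/16$. Since $\min\{v^2,\sigma^2\}\geq v^2-v^4/\sigma^2$ and $\|u_\alpha\|_4^4\leq\sigma^2r^2/8$,
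$$
\Err_\sigma(g_S,g_T)\geq\frac{qr^2}2-\frac1{\sigma^2}\sum_{\alpha\in S\cup T}\|u_\alpha\|_4^4\geq\frac{qr^2}4 .
$$
Lemma~\ref{lem:fano}, applied to $\Err_\sigma^{1/2}$, gives the lower bound $qr^2/32$.
\end{proof}

Put $L=\log n$, which is at least $C_0d^3$. We take $C_0$ large enough for the numerical inequalities below. In each construction we have $12\leq\Lambda\leq\sqrt n$, so it suffices to bound the second ratio in \eqref{eq:conditions} by $\sqrt n$ and to show that $\Lambda\geq cd\log(kL)$. By affine invariance, we may choose the cube and take the Gaussian to be standard.

\subsection{Few pieces}

Suppose $k\leq L^{\min\{2,d/16\}}$. Take $f=0$, so that the $b_\alpha$ can be rescaled separately to equalize the norms. We construct between $L^{d/4}$ and $L^d$ functions. This gives $\Lambda\geq\frac3{16}d\log L\geq\frac1{16}d\log(kL)$, as required.

\paragraph{Uniform inputs on $[0,1]^d$}
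Let $A=(d+2)!$, $\Gamma=(64kA)^2$ and $J=\lceil L^{1/4}\rceil$. For $s\in\{\Gamma^{-1},\dots,\Gamma^{-J}\}^d$, let
$$
u_s(x)=\Big(1-\sum_{i=1}^dx_i/s_i\Big)_+ .
$$
Then $\|u_s\|_2^2=2\prod_is_i/A$ and $\int u_su_{s'}\,d\mu\leq\prod_i\min\{s_i,s_i'\}$. For $s\neq s'$, the first ratio in \eqref{eq:conditions} is therefore at most $A/\sqrt\Gamma\leq1/(64q)$. Since $u_s\leq1$, the second is at most $\|u_s\|_2^{-2}\leq A\Gamma^{Jd}$. The logarithm of this bound is at most
$$
Cd^2L^{1/4}\log L\leq CL^{11/12}\log L\leq L/2 .
$$
After rescaling, the targets are bounded on the cube by $r/\min_s\|u_s\|_2\leq\sigma$.

\paragraph{Gaussian inputs}
Let $t=\sqrt L/2$. The shell $1\leq\|z\|\leq t$ contains a ball of radius $t/3$. By a volume argument, it contains $\lceil L^{d/4}\rceil$ points with mutual distances at least $L^{1/8}$. For each such $z$, let
$$
u_z(x)=(\inner{z}{x}-\|z\|^2)_+ .
$$
For a standard normal $G$ and $a\geq0$, define
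$$
m(a)=\E(G-a)_+^2=\frac{e^{-a^2/2}}{\sqrt{2\pi}}\int_0^\infty y^2e^{-ay-y^2/2}\,dy .
$$
Then $m(a)\leq e^{-a^2/2}$, and $m(a)\geq ca^{-3}e^{-a^2/2}$ when $a\geq1$. Hence
$$
\|u_z\|_2^2=\|z\|^2m(\|z\|)\geq ce^{-\|z\|^2/2}/t .
$$
For $z\neq z'$, put $V=\|z\|^2+\|z'\|^2$ and $D=\|z-z'\|^2$. The arithmetic-geometric mean inequality gives $u_zu_{z'}\leq\frac14(\inner{z+z'}{x}-V)_+^2$. This vanishes if $z+z'=0$. Otherwise its integral is at most $t^2m(a)$, where
$$
a^2=\frac{V^2}{\|z+z'\|^2}=\frac{V^2}{2V-D}\geq\frac V2+\frac D4 .
$$
The first ratio in \eqref{eq:conditions} is thus at most $Ct^3e^{-D/8}\leq1/(64L^2)$, since $D\geq L^{1/4}$. This suffices because $q\leq L^2$. As $\|u_z\|_4^4\leq3t^4$, the second ratio is at most $Ct^6e^{t^2}\leq\sqrt n$.

\subsection{Many pieces}

Suppose $k>L^{\min\{2,d/16\}}$. The hypotheses then force $d\geq4$, so $k\geq L^{1/4}$. We also have $k\geq(8d)^4$: use $k>L^2$ when $d\geq32$, and $k\geq C_0^{1/4}$ otherwise. Let $\mu$ be standard Gaussian or uniform on $[-2,2]^d$.

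Put $p=\lfloor d/2\rfloor$ and $T=\lceil k^{3/4}\rceil$, and group the first $2p$ coordinates of $x$ into pairs $y_1,\dots,y_p\in\R^2$. Let $v_1,\dots,v_T$ be the vertices of a regular polygon inscribed in the unit circle. Its gauge $\gamma$ is a maximum of $T$ linear forms and satisfies $\|y\|\leq\gamma(y)\leq2\|y\|$. With $\omega=1-\cos(\pi/T)\in[2/T^2,1]$, define
\begin{align*}
F(x)&=\max_{i\in[p]}(\gamma(y_i)-1)_+,\qquad f=2pF,\\
b_\alpha(x)&=\sum_{i=1}^p\inner{v_{\alpha_i}}{y_i}-p+\omega,\qquad\alpha\in[T]^p .
\end{align*}
The function $f$ has $pT+1\leq k-q$ pieces.

We have $\|y_i\|\leq1+F$ for every $i$. If $\alpha\neq\beta$, then $\|v_{\alpha_i}+v_{\beta_i}\|/2\leq1-\omega$ for some $i$, so
$$
\tfrac12(b_\alpha+b_\beta)\leq(p-\omega)(1+F)-p+\omega\leq f .
$$
Hence $u_\alpha u_\beta=0$. Likewise $b_\alpha\leq pF+\omega$, so $u_\alpha\leq(\omega-pF)_+$. In particular, $u_\alpha\leq\omega$, and $u_\alpha$ vanishes unless $\|y_i\|\leq2$ for all $i$. On that region, rotating each pair by a multiple of $2\pi/T$ preserves both $\mu$ and $f$. All the $u_\alpha$ therefore have the same norm.

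If $\|y_i-v_{\alpha_i}\|\leq\omega/(10p)$ for all $i$, then $b_\alpha\geq0.9\,\omega$ and $f\leq0.4\,\omega$. This event has probability at least $(c\omega/p)^{2p}$, so $\|u_\alpha\|_2^2\geq k^{-Cd}$. The second ratio in \eqref{eq:conditions} is thus at most $k^{Cd}\leq\sqrt n$. Finally, since $p\geq2$,
$$
\Lambda\geq\left(\tfrac34p-1\right)\log k\geq\tfrac p4\log k\geq cd\log(kL).
$$
After rescaling, the targets are bounded on the cube by $Cdk^{Cd}r\leq\sigma$. As $\Err_\infty\geq\Err_\sigma$, both lower bounds of Theorem~\ref{thm:minimax} follow.

\subsection{Uniform inputs on a ball}

Fix $d,k\geq2$, let $\mu$ be uniform on the unit ball, and put $\delta=n^{-1/(2d+2)}$. Choose $\lceil n^{1/6}\rceil$ unit vectors $w_\alpha$ with mutual distances at least $\delta$, which is possible because $\delta^{-(d-1)}\geq n^{1/6}$. The functions $u_\alpha=(\inner{w_\alpha}{x}-\sqrt{1-\delta^2/4})_+$ have equal norms, and their pairwise products vanish on the ball. Each exceeds half its maximum on a cap of probability at least $c_d\delta^{d+1}=c_d/\sqrt n$, where $c_d>0$ depends only on $d$. For large $n$, Lemma~\ref{lem:reduction} applies with $f=0$ and gives the lower bound $c\sigma^2k\log n/n$.

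\section{Proof of the lower bounds in Theorem~\ref{thm:polyminimax}}
\label{app:polylower}

Fix $d$ and $k$, put $q=k-d-1$, and let $n$ be large. Let $\mu$ be uniform on the simplex $P_0=\{x\geq0:\sum_ix_i\leq1\}$. Set
\begin{gather*}
\Gamma=64q\,d!,\quad J=\lceil\sqrt{\log n}\,\rceil,\quad Q=J^{d-1},\\
\Lambda=\log(Q/q),\quad r^2=\Lambda/(32n).
\end{gather*}
For each choice of $s_1,\dots,s_{d-1}\in\{\Gamma^{-1},\dots,\Gamma^{-J}\}$, define $s_d$ by $\prod_{i=1}^ds_i=r^2$. Then $s_d\leq r^2\Gamma^{Jd}<1$ for large $n$. Let $u_s$ be the indicator of the corner $\{x\in P_0:\sum_ix_i/s_i<1\}$. We have $\|u_s\|_2^2=r^2$ and, for $s\neq s'$,
$$
\int u_su_{s'}\,d\mu\leq d!\prod_i\min\{s_i,s_i'\}\leq\frac{d!\,r^2}{\Gamma}=\frac{r^2}{64q}.
$$
Take $\mathcal S$ from Lemma~\ref{lem:packing}, and let $P_S$ be $P_0$ with the $q$ corners indexed by $S$ removed. This polytope has at most $d+1+q=k$ facets. The law of a sample from $P_S$ has divergence
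$$
-n\log(1-\|u_S\|_2^2)\leq2nqr^2=q\Lambda/16
$$
from that of a sample from $P_0$. Moreover, $\mu(P_S\triangle P_T)\geq qr^2/2$. Apply Lemma~\ref{lem:fano} to the pseudo-metric $\vol(\cdot\,\triangle\,\cdot)/\vol(P_0)$, which bounds the loss from below. It gives $R_n^F\geq q\Lambda/(256n)$, and $\Lambda\geq cd\log\log n$ for large $n$.

For vertices, run this construction in the plane with the same $q$. The resulting polygons $P_S$ have at most $q+3$ vertices. If $d>2$, replace each of them, and $P_0$, by the iterated pyramid
$$
\Big\{\Big(\big(1-\textstyle\sum_it_i\big)y,\ t\Big):y\in P_S,\ t\in\R_+^{d-2},\ \sum_it_i\leq1\Big\}.
$$
It has at most $q+3+d-2=k$ vertices. The Jacobian of this parametrization does not depend on $y$, so all ratios of volumes used above are unchanged. The same application of Lemma~\ref{lem:fano} gives $R_n^V\geq cq\log\log n/n$.

\end{document}
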